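\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Convexity of Structured Controller Design from Plane Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convexity theorem of Dvijotham, Todorov and Fazel for finite-horizon linear systems with static state feedback and invertible disturbance matrices. It says that every absolutely symmetric, lower-semicontinuous convex function of the singular values of the inverse closed-loop map is convex in the feedback gains. The original proof cites a theorem of Lewis, which rests on von Neumann's trace inequality and Fenchel duality. We give a short self-contained proof made of one extremal choice and one $2\times2$ computation. It uses no trace inequality, duality, majorization or doubly stochastic matrices, and it does not need lower semicontinuity.
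\end{abstract}

\section{INTRODUCTION}

Feedback gains often have to respect a prescribed structure, such as the sparsity pattern of a communication network. The usual $\mathcal{H}_2$ and $\mathcal{H}_\infty$ costs are not convex in the gains, so even convex constraints of this kind are difficult to handle. Dvijotham, Todorov and Fazel \cite{DTF} proposed costs built from the singular values of the map that takes a state trajectory back to its disturbances. Their main theorem \cite[Theorem III.1]{DTF} states that these costs are convex in the gains.

The proof in \cite{DTF} has two parts. The first observes that this map is affine in the gains, and we keep that observation. The second cites the theorem that an absolutely symmetric convex function of the singular values is a convex function of the matrix \cite{Lewis95}. All of the difficulty lies in the second part. The structure of the control problem does not remove it, since two-step systems already yield the matrix theorem for all finite-valued functions (see the appendix).

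The usual proofs of the matrix theorem and its Hermitian analogue use duality \cite{vN,Lewis95}, majorization \cite{Davis,Fan,GMPR} or perturbation theory \cite{Rivin}. We use a more elementary fact: if a matrix is not diagonal, rotating two of its rows and two of its columns moves its diagonal in both directions \emph{along a straight line}. Together with compactness and the singular value decomposition, this proves the theorem (section \ref{sec:main}). The convexity result of \cite{DTF} for differentiable control-affine systems follows as well (section \ref{sec:nonlin}). The statements are known, and our contribution is the proof. Section \ref{sec:related} compares it with earlier proofs and credits its ingredients.

\section{PROBLEM FORMULATION}

The system of \cite{DTF} has states $x_t\in\R^n$, disturbances $w_t\in\R^n$ and controls $u_t=K_tx_t\in\R^{n_u}$. In closed loop,
\begin{align*}
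x_1&=D_0w_0,\\
x_{t+1}&=(A_t+B_tK_t)x_t+D_tw_t,\quad 1\le t\le N-1.
\end{align*}
As in \cite{DTF}, each $D_t$ is square and invertible. Put $m=nN$ and $\Kb=(K_1,\dots,K_{N-1})$. Let $F(\Kb)$ be the $m\times m$ matrix that sends $\mathbf{w}=(w_0,\dots,w_{N-1})$ to $\mathbf{x}=(x_1,\dots,x_N)$. Solving for the disturbances gives
\begin{equation}\label{eq:inverse}
\begin{aligned}
w_0&=D_0^{-1}x_1,\\
w_t&=D_t^{-1}\bigl(x_{t+1}-(A_t+B_tK_t)x_t\bigr).
\end{aligned}
\end{equation}
Hence $F(\Kb)^{-1}$ exists and is affine in $\Kb$.

For $X\in\R^{m\times m}$, we write $\sigma(X)$ for the vector of singular values and $\diag X$ for the vector of diagonal entries. The standard basis of $\R^m$ is $e_1,\dots,e_m$, and lengths and distances are Euclidean.

\subsection{Control Objective}

A \emph{signed permutation} of a vector is obtained by reordering its entries and changing any of their signs. A function $f:\R^m\to\R\cup\{+\infty\}$ is \emph{absolutely symmetric} if signed permutations leave its value unchanged. Given such an $f$, a penalty $R$ and a set $\C$ of admissible gains, the design problem is
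\begin{equation}\label{eq:problem}
\operatorname*{Minimize}_{\Kb\in\C}\quad f\bigl(\sigma(F(\Kb)^{-1})\bigr)+R(\Kb).
\end{equation}
Possible first terms include the spectral, nuclear and Ky Fan norms of $F(\Kb)^{-1}$.

\section{MAIN TECHNICAL RESULTS}\label{sec:main}

\subsection{PROOF OF CONVEXITY}

\begin{thm}\label{thm:main}
Let $f:\R^m\to\R\cup\{+\infty\}$ be convex and absolutely symmetric. Then $f(\sigma(F(\Kb)^{-1}))$ is convex in $\Kb$. In particular, \eqref{eq:problem} is a convex problem whenever $R$ and $\C$ are convex.
\end{thm}

\begin{proof}
Fix $X\in\R^{m\times m}$. Let $P$ be the convex hull of the signed permutations of $\sigma(X)$, and let
\[
\Delta=\{\diag(UXV^T): U,V\text{ orthogonal}\}.
\]
Both sets are compact. We first show that $\Delta\subseteq P$.

Among the points of $\Delta$ farthest from $P$, choose a longest one, $d=\diag Y$ with $Y=UXV^T$. Then $d$ does not lie strictly between two points of $\Delta$. Indeed, the distance to $P$ is a convex function, so both points would also be farthest from $P$, and one of them would be longer than $d$.

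Suppose that $Y$ is not diagonal. Then there are $i\ne j$ and $\epsilon=\pm1$ with $b:=Y_{ij}+\epsilon Y_{ji}\ne0$. Write $c=\cos\theta$ and $s=\sin\theta$. Let $G_\theta$ act as $\left(\begin{smallmatrix}c&s\\-s&c\end{smallmatrix}\right)$ on the coordinates $i,j$ and fix the others. The diagonal of $Z=G_{\epsilon\theta}YG_\theta^T$ belongs to $\Delta$, and it differs from $d$ only in the entries
\begin{align*}
Z_{ii}&=c^2Y_{ii}+\epsilon s^2Y_{jj}+csb,\\
Z_{jj}&=c^2Y_{jj}+\epsilon s^2Y_{ii}-\epsilon csb.
\end{align*}
With $h(\theta)=csb+s^2(\epsilon Y_{jj}-Y_{ii})$, this reads
\begin{equation}\label{eq:line}
\diag Z=d+h(\theta)\,(e_i-\epsilon e_j).
\end{equation}
Since $h(0)=0$ and $h'(0)=b\neq0$, the function $h$ takes both signs. Thus $d$ lies strictly between two points of $\Delta$, a contradiction.

So $Y$ is diagonal. It has the singular values of $X$, so $d$ is a signed permutation of $\sigma(X)$ and lies in $P$. As $d$ was farthest from $P$, we get $\Delta\subseteq P$.

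By symmetry and convexity, $f\le f(\sigma(X))$ on $P$, and hence on $\Delta$. The singular value decomposition shows that $\sigma(X)\in\Delta$. Therefore, for every $X$,
\begin{equation}\label{eq:max}
f(\sigma(X))=\max_{U,V\text{ orthogonal}}f\bigl(\diag(UXV^T)\bigr).
\end{equation}
Now take $X=F(\Kb)^{-1}$. For fixed $U,V$, the vector $\diag(UXV^T)$ is affine in $\Kb$ by \eqref{eq:inverse}. So \eqref{eq:max} is a pointwise maximum of convex functions of $\Kb$, and is convex.
\end{proof}

\subsection{INTERPRETATION OF THE PROOF}

For $\epsilon=1$, identity \eqref{eq:line} expresses the invariance of the trace of a $2\times2$ block under rotation. The case $\epsilon=-1$ is the same fact after the sign of one row is changed. The first motion detects the symmetric part of the off-diagonal entries and the second detects the skew part, so one of them applies to every nondiagonal matrix.

The proof is short because the motion is exactly straight. It contradicts the choice of $d$ whether or not any singular values or diagonal entries coincide, so there is no generic case and no passage to a limit. Also, the extremal choice does not involve $f$, which enters only through finite convex combinations. This is why $f$ may be nonsmooth, take the value $+\infty$, or fail to be lower semicontinuous.

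\section{GENERALIZATION TO NONLINEAR SYSTEMS}\label{sec:nonlin}

The control-affine model of \cite{DTF} has $x_1=D_0w_0$ and
\[
x_{t+1}=a_t(x_t)+B_t(x_t)K_t\phi_t(x_t)+D_tw_t.
\]
Assume that $a_t,B_t,\phi_t$ are differentiable and each $D_t$ is invertible. Let $J(\Kb,\mathbf{x})$ be the Jacobian of the map $\mathbf{x}\mapsto\mathbf{w}$.

\begin{thm}
Under these assumptions, $\sup_{\mathbf{x}}f(\sigma(J(\Kb,\mathbf{x})))$ is a convex function of $\Kb$, possibly infinite, for every absolutely symmetric convex $f$.
\end{thm}

\begin{proof}
We have $w_0=D_0^{-1}x_1$ and
\[
w_t=D_t^{-1}\bigl(x_{t+1}-a_t(x_t)-B_t(x_t)K_t\phi_t(x_t)\bigr).
\]
These expressions are affine in $\Kb$, and so are their derivatives in $\mathbf{x}$. By \eqref{eq:max}, the function in question is a supremum, over $\mathbf{x},U,V$, of convex functions of $\Kb$.
\end{proof}

For $m\ge2$, the nonlinear objective of \cite{DTF} is the case where $f(z)$ is the mean of the $m-1$ largest $|z_i|$, raised to the power $m-1$.

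\section{Discussion and Related Work}\label{sec:related}

Earlier proofs, including that of \cite{DTF}, are brief once a substantial matrix theorem is granted. We compare them by what must be supplied to make them complete. They fall into three main groups.

\emph{Duality.} The route of \cite{DTF} through Lewis \cite{Lewis95} needs three results:\\
(1) Von Neumann's inequality $\operatorname{tr}(X^TY)\le\sigma(X)^T\sigma(Y)$ \cite{vN,Mirsky}.\\
(2) The conjugacy formula $(f\circ\sigma)^*=f^*\circ\sigma$.\\
(3) The biconjugation theorem $f^{**}=f$, which is where lower semicontinuity is used.\\
The variational proof of (1) resembles our argument. It maximizes a linear function $y^Td$ over $d\in\Delta$. In our notation, the first-order conditions are $(y_i-\epsilon y_j)(Y_{ij}+\epsilon Y_{ji})=0$. They force $Y$ to be diagonal only when the $|y_i|$ are distinct, so ties need a further argument. Separation or duality is then needed to pass from linear functions to convex ones. Identity \eqref{eq:line} removes both steps.

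\emph{Majorization.} Davis's proof for Hermitian matrices \cite{Davis} rests on the fact that the diagonal is a doubly stochastic image of the spectrum, together with Birkhoff's theorem. For singular values, the corresponding matrix has entries $U_{ij}V_{ij}$ of either sign, so a signed substochastic form of Birkhoff's theorem is needed. Alternatively, one proves Ky Fan's inequalities \cite{Fan} and then shows that $f$ is monotone under weak majorization. That last step takes either an induction on transfers, or a supporting hyperplane, sorting and summation by parts. The recent exposition \cite{GMPR} also treats norms through weak majorization. Our proof never orders a vector or forms a partial sum. Its final step, from an inequality for diagonals to convexity, is Davis's idea.

\emph{Perturbation theory.} Rivin \cite{Rivin} proves Davis's theorem by differentiating twice along a line. This uses the second-order perturbation formula for eigenvalues, a reduction to simple spectrum and a smoothing of the function.

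The inclusion $\Delta\subseteq P$ is classical. It follows from Thompson's description of the diagonals of matrices with given singular values \cite{Thompson}, and from Kostant's convexity theorem \cite{Kostant}; see \cite{LT} for a recent account. Lewis \cite{Lewis00} used Kostant's theorem to study invariant convex functions. Any proof of the inclusion makes semicontinuity unnecessary, so we do not claim that weakening of the hypothesis as new.

The closest work in method also concerns Kostant's theorem. Wildberger \cite{Wildberger} derives it for compact Lie algebras from a convergent diagonalization algorithm of Jacobi type. Our proof needs no iteration, and it does not diagonalize even a $2\times2$ block. Studying a projected orbit through its extreme points is a standard idea in that subject; see Atiyah \cite{Atiyah}. Our choice of $d$ is an elementary substitute for Minkowski's theorem that a compact convex set in $\R^m$ is the convex hull of its extreme points. Finally, the straight-line motion of the diagonal under a plane rotation is familiar from proofs of the reverse inclusion for symmetric matrices, such as that of Chan and Li presented in \cite{CL}. We have not seen these ingredients combined as in section \ref{sec:main}, though an argument this short may be known informally.

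\section{CONCLUSION}

We have proved the convexity theorem of \cite{DTF} at full strength from compactness, the singular value decomposition and the identity \eqref{eq:line}. That identity does the work of the trace inequality and conjugate duality in the original argument. The suboptimality bounds of \cite{DTF}, which relate \eqref{eq:problem} to the $\mathcal{H}_2$ and $\mathcal{H}_\infty$ costs, are separate results and are not treated here.

\section{APPENDIX}

\subsection{Two-Step Systems Yield the Matrix Theorem}

The following result supports a remark in the introduction. It is not used in the proof of theorem \ref{thm:main}.

\begin{thm}
Let $g:\R^n\to\R$ be convex and absolutely symmetric. Then $K\mapsto g(\sigma(K))$ on $\R^{n\times n}$ is a pointwise limit of costs $f(\sigma(F(K)^{-1}))$ of systems with $N=2$, where $f$ is finite, convex and absolutely symmetric. Convexity of these costs therefore implies convexity of $g\circ\sigma$.
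\end{thm}

\begin{proof}
For $z\in\R^{2n}$, let $f(z)$ be the maximum of $g$ over the subvectors of $z$ with $n$ entries. This function is finite, convex and absolutely symmetric, and in particular continuous. Setting an entry to zero does not increase $g$, because the result is the midpoint of two vectors that differ by a sign change. Hence $f(y,0)=g(y)$ for $y\in\R^n$.

For $\delta>0$, take $A_1=0$ and $D_0=D_1=-B_1=\delta^{-1}I$. By \eqref{eq:inverse},
\[
F(K)^{-1}=\begin{pmatrix}\delta I&0\\K&\delta I\end{pmatrix}.
\]
As $\delta\to0$, its vector of singular values tends to $(\sigma(K),0)$, so the cost tends to $g(\sigma(K))$.
\end{proof}

\end{document}
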